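# Exact High-Dimensional Limits and a Spurious Phase of the Gaussian Groupwise Envelope Likelihood

Claude

*Autonomous unpublished manuscript*

SUMMARY: In imaging genetics, the numbers of responses and predictors are often comparable to the group sizes. We determine what the groupwise envelope maximum likelihood estimator does in this regime. We assume normal errors, fixed numbers of groups and envelope dimensions, and a convergent immaterial spectrum bounded away from zero and infinity. The nonconvex likelihood problem then converges to an explicit deterministic problem. Suppose further that there are several groups and a unique smallest one. For every fixed signal, there is an open range of sample size ratios in which the estimator exists but is asymptotically orthogonal to the true envelope. Near the existence boundary we find the order of the signal needed to leave this phase. For one-dimensional envelopes we also find the sharp constant. The proofs rest on a new intersection theorem for randomly rotated sets of frames.

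KEY WORDS: Envelope model; Free probability; Grassmann manifold; Phase transition; Proportional asymptotics.

## 1. Introduction

Imaging genetic studies measure many phenotypes and many variants on few subjects. In their analysis of data from the Alzheimer's Disease Neuroimaging Initiative (ADNI), Park, Su, and Zhu (2017) regressed 93 brain volumes on at least 210 predictors in groups of 441 men and 304 women. To gain efficiency they introduced the groupwise envelope model

$$Y_{(l)j}=\mu_{(l)}+\Gamma\eta_{(l)}X_{(l)j}+\varepsilon_{(l)j},\qquad \operatorname{cov}(\varepsilon_{(l)j})=\Gamma\Omega_{(l)}\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T, \tag{1}$$

for $l=1,\dots,L$ and $j=1,\dots,n_l$. There are $r$ responses, $p$ predictors and $n=\sum_l n_l$ subjects. The matrix $(\Gamma,\Gamma_0)$ is orthogonal, and the coefficients in group $l$ are $\beta_{(l)}=\Gamma\eta_{(l)}$. The case $L=1$ is the envelope model of Cook, Li, and Chiaromonte (2010).

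For fixed $r$ and $p$, Park et al. proved that pooling the groups is asymptotically at least as efficient as fitting them separately. Related pooling results are given by Su and Cook (2013) and by Osumi, Okazaki, and Kawano (2026). High-dimensional envelope methods have been built on sparsity (Su et al., 2016) and on regularization (Kwon and Zou, 2023). These results do not describe the maximizer of the groupwise likelihood when $r$, $p$ and $n$ are comparable. For logistic regression, Sur and Candès (2019) answered the corresponding question. Here the criterion is nonconvex and involves several noncommuting random matrices, one of them through its inverse.

This paper answers the question under normality, for fixed $L$, fixed envelope dimensions and a regular spectrum of $\Omega_0$. There are three contributions.

First, we find the exact limit of the likelihood problem. The fitted dimension need not equal the true one.

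Second, we identify a *spurious phase* next to the existence boundary, assuming a unique smallest group. In this phase the estimated envelope is asymptotically orthogonal to the true one. We determine the signal strength at which the phase ends, up to constants in general and with the sharp constant in dimension one.

Third, we show that pooling can destroy an envelope that one group alone estimates accurately. We also show that two customary signs of success, a tiny fitted material variance and a large bootstrap variance ratio, occur with no signal at all.

Our main tool is Lemma A in the Appendix. Its condition is a matrix analogue of those in Gordon (1988) and Amelunxen et al. (2014), and it is exact although our sets are not convex. Limits of related random ranges, without a signal subspace, were obtained by Belinschi, Collins, and Nechita (2012) and by Gerhold and Shalit (2021). The necessity proof uses an operator inequality in the spirit of Lehner (1999). The sufficiency proof uses the conditioning method of Rangan, Schniter, and Fletcher (2019), with orthogonal increments as in Montanari (2019). Spurious projections of a single Gaussian sample are studied by Bickel, Kur, and Nadler (2018).

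Section 2 reviews the estimator and formulates the limiting problem. Section 3 states the results, and Section 4 works out an example. Section 5 returns to the ADNI analysis, and Section 6 concludes.

## 2. Methods

### 2.1 A Review of the Groupwise Envelope Estimator

For a matrix $A$, write $[A]=A^TA$, and let $\|A\|$ and $A^+$ be its spectral norm and Moore–Penrose inverse. For square $A$, let $\operatorname{sym}A=(A+A^T)/2$. The symbol $\preceq$ denotes the Loewner order. The true $\Gamma$ has $d\ge0$ columns, and the model is fitted with dimension $u\ge1$.

Center the responses within groups, stack them, and divide by $\sqrt n$. The columns lie in a space of dimension $N=n-L$, so we regard the result as an $N\times r$ matrix $\mathbf Y$. For $l\ge1$, let $P_l$ project onto the residual space of group $l$, which has dimension $n_l-p-1$. Then $P_0=I-\sum_{l\ge1}P_l$ projects onto the space of fitted values, which has dimension $Lp$. Put

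$$S_l=\mathbf Y^TP_l\mathbf Y,\qquad S=\sum_{l=0}^LS_l .$$

The maximum likelihood estimator $\hat\Gamma$ of Park et al. (2017) minimizes

$$J_n(V)=\sum_{l=1}^L\frac{n_l}{n}\log\det(V^TS_lV)+\log\det(V^TS^{-1}V) \tag{2}$$

over $V\in\mathbb R^{r\times u}$ with $[V]=I_u$. The other estimators include $\hat\Omega_{(l)}=(n/n_l)\hat\Gamma^TS_l\hat\Gamma$ and $\hat\beta_{(l)}=\hat\Gamma\hat\Gamma^T\hat\beta_{(l),\mathrm{ols}}$. Throughout, $\hat\Gamma$ is any global minimizer.

### 2.2 Formulation of the High-Dimensional Regime

We assume the following as $n\to\infty$.

**(C1)** The integers $L,d,u$ are fixed, and $Lp\ge d+u$. The centered designs $\mathbb X_{(l)}$ are nonrandom and have rank $p$. Moreover $n_l/n\to f_l$, $p/n\to\kappa\ge0$ and $r/n\to\gamma\in(0,1)$, where $f_1\ge\dots\ge f_L>\kappa$.

**(C2)** The errors are independent and normal. Each $\Omega_{(l)}$ is fixed and positive definite, and $n^{-1}[\mathbb X_{(l)}\eta_{(l)}^T]\to B_l$. We call $B=\sum_lB_l$ the signal.

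**(C3)** The empirical spectral distribution of $\Omega_0$ converges to a law $H$ with compact support in $(0,\infty)$. The largest distance from an eigenvalue of $\Omega_0$ to this support tends to zero.

We do not require $\Gamma$ to be minimal. Finitely many fixed outlying eigenvalues of $\Omega_0$ can therefore be accommodated by moving their eigenvectors into $\Gamma$.

Define

$$\pi_l=f_l-\kappa,\quad \Xi_l=\pi_l\Omega_{(l)}\quad(l\ge1),\qquad \pi_0=L\kappa,\quad \Xi_0=B+\kappa\sum_{l=1}^L\Omega_{(l)},\qquad \Lambda=\sum_{l=0}^L\Xi_l .$$

Then $\operatorname{rank}(P_l)/N\to\pi_l$, and $\Gamma^TS_l\Gamma\to\Xi_l$ in probability.

Let $F$ be the Marchenko–Pastur law whose Stieltjes transform solves

$$m(z)=\int\frac{dH(t)}{t\{1-\gamma-\gamma z\,m(z)\}-z}. \tag{3}$$

It has no atoms and has compact support in $(0,\infty)$. Under (C1)–(C3), the spectral distribution of $\Gamma_0^TS\Gamma_0$ converges to $F$, and all its eigenvalues approach the support of $F$ (Bai and Silverstein, 1998; Couillet and Liao, 2022, Chapter 2).

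### 2.3 The Limiting Problem

The criterion (2) and the angles between $V$ and $\Gamma$ are determined by a point of the random set

$$\mathcal R_n=\big\{(\Gamma^TV,\ V^TS_0V,\dots,V^TS_LV,\ V^TS^{-1}V):[V]=I_u\big\}.$$

This set lies in a space of fixed dimension. To describe its limit, let a *profile* consist of:

- matrices $\rho,x_0,\dots,x_L\in\mathbb R^{d\times u}$ and a function $a\in L^2(F;\mathbb R^{d\times u})$;
- matrices $y_0,\dots,y_L\in\mathbb R^{k\times u}$ and a function $b\in L^2(F;\mathbb R^{k'\times u})$, for any finite $k,k'$.

Write $\bar a=\int a\,dF$, $\bar b=\int b\,dF$ and $\Psi=\int([a]+[b])\,dF$. A profile is required to satisfy

$$[\rho]+\int\lambda^{-1}([a]+[b])\,dF(\lambda)=I_u, \tag{4}$$

$$\sum_{l=0}^L([x_l]+[y_l])=\Psi,\qquad \sum_{l=0}^L\Xi_l^{1/2}x_l=\sqrt\gamma\,\Lambda^{1/2}\bar a, \tag{5}$$

$$\Big[\sum_{l=0}^L\sqrt{\pi_l}\,y_l\Big]+\gamma[\bar a]+\gamma[\bar b]\succeq\Psi. \tag{6}$$

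Its *summary* is $(\rho,M_0,\dots,M_L,M_-)$, where

$$M_l=[\Xi_l^{1/2}\rho+x_l]+[y_l],$$

$$M_-=\int\lambda^{-2}([a]+[b])\,dF+\frac1{1-\gamma}\Big[\Lambda^{-1/2}\rho-\sqrt\gamma\int\lambda^{-1}a\,dF\Big].$$

Let $\mathcal R$ be the closure of the set of summaries. It is compact by (4) and (5). On $\mathcal R$ define

$$J=\sum_{l=1}^Lf_l\log\det M_l+\log\det M_- .$$

The pairs $(x_l,y_l)$ describe how the immaterial part of $\mathbf YV$ is divided among the residual and fitted spaces. The pair $(a,b)$ describes how it is spread over the sample spectrum. Conditions (4) and (5) are identities. Inequality (6) limits how far a choice of $V$ can exploit the noise.

## 3. Theoretical Properties

All proofs are in the Appendix. We begin with an elementary fact.

PROPOSITION 1: *Suppose that the errors are normal, the designs have full rank and $1\le u\le r$. Almost surely, the likelihood attains a finite maximum if and only if $\min_l(n_l-p-1)\ge r$.*

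Thus the existence boundary is $\gamma=\pi_L$, whatever the envelope dimension. The next theorem covers the whole region $0<\gamma<\pi_L$.

THEOREM 2: *Under (C1)–(C3), the Hausdorff distance between $\mathcal R_n$ and $\mathcal R$ tends to zero in probability. If $\gamma<\pi_L$, then $J_n(\hat\Gamma)\to\min_{\mathcal R}J$ in probability. In that case the distance from*

$$(\Gamma^T\hat\Gamma,\ \hat\Gamma^TS_0\hat\Gamma,\dots,\hat\Gamma^TS_L\hat\Gamma,\ \hat\Gamma^TS^{-1}\hat\Gamma)$$

*to the set of minimizers of $J$ also tends to zero in probability.*

The first assertion does not involve the likelihood. It gives the limiting optimum of every continuous criterion built from these matrices, including reweighted versions of (2).

For the phase transition we add one condition.

**(C4)** Either $L\ge2$ and $f_{L-1}>f_L$, or $L=1$ and $\kappa>0$.

Let $\epsilon=\pi_L-\gamma$ be the distance from the existence boundary, and put $h_k=\int t^{-k}dH(t)$. In the statements below, $\epsilon$ and $B$ are held fixed as $n\to\infty$.

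THEOREM 3: *Assume (C1)–(C4) and $0<\epsilon\le\pi_L/2$. There are positive constants $c_0$ and $C$ with the following properties. They depend only on $L,d,u,\kappa,H$, the $f_l$ and the $\Omega_{(l)}$.*

*(i) If $1+\|B\|\le c_0\epsilon^{-2f_L}$, then $\Gamma^T\hat\Gamma\to0$ in probability. Moreover,*

$$\hat\Omega_{(L)}=\frac{\epsilon^2}{4\pi_Lf_Lh_1}\{I+O(\sqrt\epsilon)\}+o_P(1),\qquad \hat\Omega_{(l)}=\frac{\pi_l}{f_lh_1}\{I+O(\sqrt\epsilon)\}+o_P(1)\quad(l<L),$$

*where each $O(\sqrt\epsilon)$ term has norm at most $C\sqrt\epsilon$.*

*(ii) If $u=d$ and $\lambda_{\min}(B)\ge C\epsilon^{-2f_L}$, then $\|\Gamma_0^T\hat\Gamma\|^2\le C/\lambda_{\min}(B)+o_P(1)$.*

*(iii) Let $u=d=1$ and*

$$B_c=\Big(\frac{2\pi_L}{\epsilon}\Big)^{2f_L}\frac{(1-\pi_L)^2}{\pi_L+(1-\pi_L)h_2/h_1^2}\prod_{l=1}^L\Omega_{(l)}^{f_l}.$$

*For each $\delta\in(0,1)$ there is $\epsilon_0>0$, not depending on $B$, such that the following holds for $\epsilon<\epsilon_0$. If $B\le(1-\delta)B_c$, then $\Gamma^T\hat\Gamma\to0$ in probability. If $B\ge(1+\delta)B_c$, then $(\Gamma^T\hat\Gamma)^2\ge1-C/B-o_P(1)$.*

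By part (i), every fixed signal is lost completely on an interval of values of $\gamma$ for which the estimator exists. The fitted directions are then ones along which the smallest group has little residual variation by chance.

By part (iii), near the boundary the squared overlap moves from zero to nearly one over a vanishing relative change in the signal. In spiked principal component analysis, by contrast, it leaves zero gradually (Paul, 2007).

COROLLARY 4: *Under the conditions of Theorem 3(i),*

$$n^{-1}\sum_{l=1}^L\|\mathbb X_{(l)}(\hat\beta_{(l)}-\beta_{(l)})^T\|_F^2\ge\operatorname{tr}B-o_P(1).$$

*If also $L\ge2$, $u=d$ and $B_1$ is positive definite, the envelope estimator $\tilde\Gamma$ fitted to group 1 alone satisfies $\|\Gamma_0^T\tilde\Gamma\|^2\le C/\lambda_{\min}(B_1)+o_P(1)$.*

The quantity $\operatorname{tr}B$ is the limiting loss of the estimator that is identically zero. Now choose $B_1$ large and then $\epsilon$ small. The separate fit is as accurate as we please, while the pooled fit is orthogonal to the truth. The advantage of pooling in Corollary 4 of Park et al. (2017) is thus reversed, even though the model and its dimension are correct.

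Efficiency gains are usually assessed by resampling each fitted model's residuals within groups. Let $\mathcal V_{\rm std}$ and $\mathcal V_{\rm env}$ be the sums of the bootstrap variances of all entries of the matrices $\mathbb X_{(l)}\hat\beta_{(l)}^T$, under the standard and envelope fits. If a bootstrap likelihood is unbounded, any $u$-dimensional subspace may be used.

PROPOSITION 5: *Assume (C1)–(C3), $\kappa>0$ and $\gamma<\pi_L$. For some $c>0$, we have $\mathcal V_{\rm std}/\mathcal V_{\rm env}\ge cn/\log n$ with probability tending to one.*

This holds in the spurious phase and when $B=0$. A large bootstrap ratio therefore does not show that an envelope has been found.

## 4. An Example without Signal

Take $d=0$ and $u=1$. There is no association, and all groups have the same covariance matrix. For $\gamma<\pi_L$, Theorem 2 and a rescaling give

$$J_n(\hat\Gamma)\ \longrightarrow\ \inf\Big\{\sum_{l=1}^Lf_l\log y_l^2+\log\int\lambda^{-2}b^2dF-2\log\int\lambda^{-1}b^2dF\Big\}.$$

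The infimum is over numbers $y_l\ge0$ and functions $b\ge0$ such that

$$\sum_{l=0}^Ly_l^2=\int b^2dF=1,\qquad \Big(\sum_{l=0}^L\sqrt{\pi_l}\,y_l\Big)^2+\gamma\Big(\int b\,dF\Big)^2\ge1 .$$

A fixed direction has $y_l^2=\pi_l$. A direction chosen from the data can move $(y_l)$ away from $(\sqrt{\pi_l})$ by an angle of up to $\arcsin\sqrt\gamma$. The smallest feasible $y_L^2$ is therefore

$$\big\{\sqrt{\pi_L(1-\gamma)}-\sqrt{\gamma(1-\pi_L)}\big\}^2 .$$

This agrees with the lower edge of the law of Wachter (1980) for $S^{-1}S_L$. Under (C4) its logarithm diverges as $\gamma\uparrow\pi_L$, and this is the gain with which a true signal must compete.

## 5. The Alzheimer's Disease Neuroimaging Initiative

We use only the figures published by Park et al. (2017). Their predictors are 205 principal components and five further covariates. Thus $p=210$, or $p=212$ if marital status is coded by indicators. The female group then has 93 or 91 residual degrees of freedom for 93 responses. By Proposition 1, the full data lie on the existence boundary or beyond it. The training sets in five-fold cross-validation lie well beyond it.

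The reported material variances are $1.27\times10^{-4}$ and $0.1579$. The average bootstrap ratios of standard deviations are about 30 and 57. Theorem 3(i) and Proposition 5 produce this pattern without any association. One discrepancy should be noted. The small variance carries the label 1, which later in that paper denotes men, whereas the theorem assigns it to the smaller group.

The reported prediction errors are 9.65 for the envelope model and 21.27 for the standard model. Suppose these are root mean squared Euclidean errors of the standardized responses. Predicting zero then gives $\sqrt{93}=9.64$. With no association and normal predictors, least squares on $n'$ subjects multiplies the mean squared error by $(1+1/n')(n'-2)/(n'-p-2)$. Taking $n'=0.8n_l$ and weighting the groups by size gives 20.8 for $p=210$ and 21.3 for $p=212$.

These comparisons are not a reanalysis, and Theorem 3 does not cover the boundary itself. They do indicate that the published summaries need not reflect a genetic envelope.

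## 6. Conclusion

Under (C1)–(C3), the groupwise envelope likelihood has an explicit limit throughout the interior of its existence region. Under (C4), existence does not make the estimator informative. At a small distance $\epsilon$ from the boundary, the signal must be of order at least $\epsilon^{-2f_L}$.

Our results concern global maximizers, and a numerical algorithm may stop at a different local maximizer. Growing $L$ or $u$, nonnormal errors, and the behavior exactly at the boundary are not treated here.

## APPENDIX

### A: An intersection theorem for randomly rotated frames

For $i=1,2$, let $(P_{ij})_j$ be a fixed number of nonrandom, mutually orthogonal projections on $\mathbb R^N$, each of rank at least $u$. Suppose that $\operatorname{rank}(P_{ij})/N\to\pi_{ij}$ and $\sum_j\pi_{ij}=1$. Put $P_i^\circ=I-\sum_jP_{ij}$, and let $O$ be Haar orthogonal.

For positive semidefinite $u\times u$ matrices $R_{ij}$, define

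$$\mathcal C_i=\Big\{\Big[\sum_j\sqrt{\pi_{ij}}\,y_j\Big]:\ [y_j]\preceq R_{ij}\text{ for all }j\Big\},$$

where the $y_j$ have any common number of rows. Call $(\Sigma,(R_{1j}),(R_{2j}))$ *admissible* if $\Sigma\preceq D_1+D_2$ for some $D_i\in\mathcal C_i$. Writing $\mathcal C_i$ in terms of the block matrix $X=(y_j^Ty_k)_{j,k}\succeq0$ shows that it is compact and convex. It also shows that the admissible tuples form a closed set.

LEMMA A: *(a) Uniformly over $Z\in\mathbb R^{N\times u}$ of bounded norm, the distance from*

$$\big([Z],\ (Z^TP_{1j}Z)_j,\ (Z^TOP_{2j}O^TZ)_j\big)$$

*to the admissible set tends to zero in probability.*

*(b) Let $Z_1,Z_2$ be nonrandom, with $[Z_i]\to\Sigma$ and $Z_i^TP_{ij}Z_i\to R_{ij}$, and suppose the limit is admissible. For every $\delta>0$, with probability tending to one there are $Z_1',Z_2'$ such that*

$$P_i^\circ Z_i'=P_i^\circ Z_i,\qquad Z_i'^TP_{ij}Z_i'=Z_i^TP_{ij}Z_i,\qquad \|Z_1'-OZ_2'\|\le\delta .$$

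**Proof of (a)** Take a tuple that is not admissible. Separation, followed by a small perturbation, gives $\Theta\succ0$ with

$$\sum_i\max_{D\in\mathcal C_i}\operatorname{tr}(\Theta D)<\operatorname{tr}(\Theta\Sigma).$$

Each maximum is a semidefinite program in $X$. Its dual minimizes $\sum_j\operatorname{tr}(K_{ij}R_{ij})$ subject to $\operatorname{diag}(K_{ij})\succeq(\sqrt{\pi_{ij}\pi_{ik}}\,\Theta)_{j,k}$. The dual is strictly feasible, so the two values agree. By Schur complements, there are thus $K_{ij}\succ0$ and $\eta>0$ such that

$$\sum_j\pi_{ij}K_{ij}^{-1}\preceq\Theta^{-1},\qquad \sum_{i,j}\operatorname{tr}(K_{ij}R_{ij})+3\eta\operatorname{tr}\Sigma<\operatorname{tr}(\Theta\Sigma). \tag{A.1}$$

We claim that, with probability tending to one,

$$\sum_jK_{1j}\otimes P_{1j}+\sum_jK_{2j}\otimes OP_{2j}O^T+3\eta I\succeq\Theta\otimes I. \tag{A.2}$$

On this event no $Z$ produces a tuple satisfying the strict inequality in (A.1). Finitely many such open conditions cover any compact set of inadmissible tuples, so the claim proves (a).

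Let $X_1,X_2$ be independent matrices from the Gaussian orthogonal ensemble, with limiting semicircle law $\sigma$. Their eigenbases are independent and Haar distributed. After a common rotation, we may therefore take $P_{1j}$ and $OP_{2j}O^T$ to be spectral projections of $X_1$ and $X_2$ for consecutive groups of eigenvalues.

Divide $[-2,2]$ into the corresponding intervals of $\sigma$-mass $\pi_{ij}$. Let $\chi_{ij}$ be a continuous function with values in $[0,1]$ and compact support in the interior of the $j$th interval. Take $\chi_{ij}=0$ if $\pi_{ij}=0$. Put $k_i=\eta I+\sum_j\chi_{ij}K_{ij}$.

If the $\chi_{ij}$ are close enough to the indicators of their intervals, (A.1) gives $\int k_i^{-1}d\sigma\preceq\Theta^{-1}$. By the semicircle law, $\chi_{ij}(X_i)$ is dominated by the corresponding projection with probability tending to one. It now suffices to show that

$$k_1(X_1)+k_2(X_2)\succeq\Theta\otimes I-o_P(1)I. \tag{A.3}$$

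Schultz (2005) proved that $\|q(X_1,X_2)\|\to\|q(s_1,s_2)\|$ almost surely for every noncommutative polynomial $q$, where $s_1,s_2$ are free semicircular operators. The upper bound extends to matrix coefficients because $*$-homomorphisms are completely contractive. It extends to continuous functions by polynomial approximation. Hence (A.3) follows if $k_1(s_1)+k_2(s_2)\succeq\Theta\otimes I$.

Realize $s_i=\ell_i+\ell_i^*$ on the Hilbert space with orthonormal basis the words in $\{1,2\}$, where $\ell_i$ prefixes the letter $i$. Let $E_i$ project onto the words that do not begin with $i$. Then $E_1+E_2\succeq I$, and $E_i\,g(s_i)E_i=(\int g\,d\sigma)E_i$ for continuous $g$. Therefore

$$\|k_i(s_i)^{-1/2}(\Theta^{1/2}\otimes E_i)\|\le1 .$$

This means $k_i(s_i)\succeq\Theta\otimes E_i$. Summing over $i$ finishes the proof.

**Proof of (b)** *Step 1: a linear system.* Take $D_i\in\mathcal C_i$ with $\Sigma\preceq D_1+D_2$. By Cauchy–Schwarz, $D_1\preceq\sum_jR_{1j}\preceq\Sigma$. Left multiplication of the $y_j$ by a common contraction shows that $\mathcal C_2$ contains every matrix between $0$ and $D_2$. We may therefore assume $D_1+D_2=\Sigma$.

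Write $D_i=[c_i]$, where $c_i=\sum_j\sqrt{\pi_{ij}}\,y_{ij}$ and $[y_{ij}]\preceq R_{ij}$. We may project each $y_{ij}$ onto the column space of $c_i$. When $\pi_{ij}>0$, set

$$A_{ij}=c_i^+(y_{ij}/\sqrt{\pi_{ij}}-c_i).$$

When $\pi_{ij}=0$, set $y_{ij}=0$ and $A_{ij}=0$. Then $\sum_j\pi_{ij}A_{ij}=0$ and $y_{ij}=\sqrt{\pi_{ij}}\,c_i(I+A_{ij})$. Define

$$\mathcal L_iU=\sum_jP_{ij}UA_{ij},\qquad \mathcal T_iD=\sum_j\pi_{ij}A_{ij}^TDA_{ij}.$$

Choose nonrandom $\zeta_i^\circ$ with $P_i^\circ\zeta_i^\circ=P_i^\circ Z_i$ and $[P_{ij}\zeta_i^\circ]=R_{ij}-[y_{ij}]$. Since $\sum_j[y_{ij}]=D_i+\mathcal T_iD_i$,

$$[\zeta_1^\circ]\to D_2-\mathcal T_1D_1,\qquad[\zeta_2^\circ]\to D_1-\mathcal T_2D_2 .$$

Thus $\mathbf D=(D_1,D_2)$ satisfies $\mathcal T\mathbf D\preceq\mathbf D$, where $\mathcal T$ is the positive linear map $\mathcal T(D_1,D_2)=(\mathcal T_2D_2,\mathcal T_1D_1)$.

Fix $\theta\in(0,1)$. Let $\zeta_i=\zeta_i^\circ+\xi_i$, where $\xi_i$ is nonrandom, $\xi_i^T\zeta_i^\circ=0$ and $[\xi_i]=(1-\theta^2)\mathcal T_iD_i$. Put

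$$\mathbf D^t=(D_1^t,D_2^t)=(\theta^2\mathcal T)^t(\mathbf D-\theta^2\mathcal T\mathbf D).$$

Then

$$0\preceq\mathbf D^t\preceq\theta^{2t}\mathbf D,\qquad 0\preceq\mathbf D-\sum_{t<m}\mathbf D^t\preceq\theta^{2m}\mathbf D. \tag{A.4}$$

*Step 2: Gaussian increments.* Fix $m$. On an enlarged probability space we construct independent $N\times u$ matrices $G_i^t$ with independent $N(0,1/N)$ entries. The matrices $U_i^t=G_i^t(D_i^t)^{1/2}$ will satisfy, for $t<m$ and up to $o_P(1)$ in norm,

$$U_1^0=O\zeta_2,\qquad U_2^0=O^T\zeta_1,\qquad U_1^{t+1}=\theta O\mathcal L_2U_2^t,\qquad U_2^{t+1}=\theta O^T\mathcal L_1U_1^t. \tag{A.5}$$

Reveal the products in (A.5) one at a time. Given the relations $OX=X'$ revealed so far, $O$ is a Haar isometry from $\operatorname{span}(X)^\perp$ onto $\operatorname{span}(X')^\perp$. The law of large numbers gives

$$[\mathcal L_iU_i^t]\to\mathcal T_iD_i^t,\qquad (U_i^t)^T\mathcal L_iU_i^t\to D_i^t\sum_j\pi_{ij}A_{ij}=0 .$$

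Inner products between terms containing different Gaussian matrices tend to zero, as do inner products of such terms with $\zeta_i$. Hence each new argument of $O$ or $O^T$ has the required limiting Gram matrix. It is also asymptotically orthogonal to everything already revealed on its side.

Before revealing its image, discard from the argument the directions in the kernel of its limiting Gram matrix. This changes it by $o_P(1)$ and keeps the limiting Gram matrix of the revealed vectors nonsingular. Its projection onto their span is therefore $o_P(1)$. The image of the remaining part is uniformly oriented in a subspace of bounded codimension. It can thus be coupled, up to $o_P(1)$, with a fresh Gaussian matrix times the square root of its Gram matrix. This proves (A.5).

*Step 3: summation.* Put $U_i=\sum_{t<m}U_i^t$ and $\tilde Z_i=\zeta_i+U_i+\theta\mathcal L_iU_i$. By (A.5),

$$\tilde Z_1-O\tilde Z_2=OU_2^m-U_1^m+o_P(1).$$

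By (A.4), this has norm at most $2\theta^m\|\Sigma\|^{1/2}+o_P(1)$. Also $P_i^\circ\tilde Z_i=P_i^\circ\zeta_i+o_P(1)$, and

$$[P_{ij}\tilde Z_i]=[P_{ij}\zeta_i]+\pi_{ij}(I+\theta A_{ij})^T\Big(\sum_{t<m}D_i^t\Big)(I+\theta A_{ij})+o_P(1).$$

Take $\theta$ near one and then $m$ large. The mismatch becomes arbitrarily small, and the last two quantities become arbitrarily close to $P_i^\circ Z_i$ and $R_{ij}$.

Finally, replace $P_i^\circ\tilde Z_i$ by $P_i^\circ Z_i$. In the polar decomposition of each $P_{ij}\tilde Z_i$, replace the positive factor by $[P_{ij}Z_i]^{1/2}$. These changes are arbitrarily small and produce $Z_i'$. ∎

### B: Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1** For $l\ge1$, almost surely $S_l$ is nonsingular exactly when $n_l-p-1\ge r$. If all these matrices are nonsingular, then (2) is continuous on a compact set. If $S_lv=0$ for a unit vector $v$, take $v$ as a column of $\Gamma$. Then $v^TY$ can be fitted exactly in group $l$, and sending its variance in that group to zero makes the likelihood unbounded. ∎

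**Proof of Theorem 2** *Step 1: two coordinate systems.* Put $W=\mathbf Y\Gamma$, $Y_0=\mathbf Y\Gamma_0$ and $K=Y_0Y_0^T$. Let $Q_0$ project onto the kernel of $K$. Given $V$, put $\rho=\Gamma^TV$ and $Z=Y_0\Gamma_0^TV$. Then $\mathbf YV=W\rho+Z$, and $Z$ can be any matrix with columns in the range of $K$. Block inversion gives

$$\begin{aligned}[V]&=[\rho]+Z^TK^+Z,\\ V^TS^{-1}V&=[K^+Z]+\big[(W^TQ_0W)^{-1/2}(\rho-W^TK^+Z)\big].\end{aligned} \tag{B.1}$$

Fix $\delta>0$. Partition a neighborhood of the support of $F$ into finitely many intervals $I_k$, $k\ge1$, of length at most $\delta$ and mass $q_k=F(I_k)>0$. Let $Q_k$ be the spectral projection of $K$ for $I_k$. With probability tending to one, $\sum_{k\ge0}Q_k=I$.

The matrix $Y_0$ is independent of $W$, and its law is invariant under left rotations. Hence, in probability,

$$W^TP_lW\to\Xi_l,\qquad W^TQ_kW\to\gamma q_k\Lambda\quad(k\ge1),\qquad W^TQ_0W\to(1-\gamma)\Lambda. \tag{B.2}$$

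Take polar decompositions

$$P_lW=E_l(W^TP_lW)^{1/2},\qquad Q_kW=E_k'(W^TQ_kW)^{1/2},$$

where $E_l$ and $E_k'$ have $d$ orthonormal columns in the ranges of $P_l$ and $Q_k$. The projections

$$P_l-E_lE_l^T,\qquad Q_k-E_k'E_k'^T \tag{B.3}$$

act on $\operatorname{span}(W)^\perp$ and eventually have rank at least $u$. The limiting proportions are $\pi_l$ for the first family, and $1-\gamma$ and $\gamma q_k$ for the second.

The joint law of $(W,Y_0)$ is unchanged if $Y_0$ is rotated by an independent Haar transformation of $\operatorname{span}(W)^\perp$. This rotates the second family in (B.3) and fixes the first. So Lemma A applies conditionally on the unrotated data. By the subsequence criterion, we may treat (B.2) and the conclusion of Lemma A(a) as almost sure limits.

*Step 2: $\mathcal R_n$ is eventually close to $\mathcal R$.* Take any sequence with $[V]=I$. Along a subsequence, the following bounded quantities converge:

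- the matrix $\rho$;
- the coordinates $x_l=E_l^TZ$ and $a_k=q_k^{-1/2}E_k'^TZ$ for $k\ge1$;
- the Gram matrices $R_l$ and $R_k'$ of the projections of $Z$ by (B.3), where $R_0'=0$.

Use the same symbols for the limits, and let $a=a_k$ on $I_k$.

Computing $W^TZ$ in the two coordinate systems gives the second identity in (5). Computing $[Z]$ gives

$$\Psi:=\lim[Z]=\sum_l([x_l]+R_l)=\sum_{k\ge1}(q_k[a_k]+R_k').$$

The projection of $Z$ onto $\operatorname{span}(W)^\perp$ has limiting Gram matrix $\Psi-\gamma[\bar a]$. By Lemma A(a), there are $y_l$ and $y_k'$ with $[y_l]\preceq R_l$, $[y_k']\preceq R_k'$ and

$$\Psi-\gamma[\bar a]\preceq\Big[\sum_l\sqrt{\pi_l}\,y_l\Big]+\gamma\Big[\sum_{k\ge1}\sqrt{q_k}\,y_k'\Big].$$

Append rows so that $[y_l]=R_l$ and $[y_k']=R_k'$. This can only increase the right side. With $b=q_k^{-1/2}y_k'$ on $I_k$, conditions (5) and (6) hold exactly. Moreover $V^TS_lV\to M_l$.

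On the range of $Q_k$, the matrix $K^+$ is within $O(\delta)$ of $\lambda^{-1}I$ for every $\lambda\in I_k$. So (B.1) and (B.2) give (4) and $V^TS^{-1}V=M_-$, each up to $O(\delta)+o(1)$. Right multiplication of all components by a common matrix preserves (5) and (6). Renormalizing therefore gives a profile whose summary is within $O(\delta)+o(1)$ of the point of $\mathcal R_n$ defined by $V$.

*Step 3: $\mathcal R$ is eventually close to $\mathcal R_n$.* Fix a profile, and let $a_k,b_k$ be the $F$-averages of $a,b$ on $I_k$.

Choose $Z_1$ with coordinates $E_l^TZ_1=x_l$ and Gram matrices $[y_l]$ in the first family (B.3). Choose $Z_2$ in the range of the unrotated $K$, with coordinates $E_k'^TZ_2=\sqrt{q_k}\,a_k$ and Gram matrices

$$R_k'=\int_{I_k}([a-a_k]+[b])\,dF\ \succeq\ q_k[b_k]$$

in the second family.

By (5), both matrices have Gram matrix $\Psi$, and their projections onto $\operatorname{span}(W)$ agree asymptotically. By (6), their projections onto $\operatorname{span}(W)^\perp$ give an admissible limit.

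Apply Lemma A(b) and restore the components in $\operatorname{span}(W)$. We obtain $Z$ in the range of the rotated $K$ with the prescribed data in the second system. Its data in the first system are within $O(\delta)$ of those prescribed.

Let $V$ correspond to $(\rho,Z)$. By (B.1), $[V]=I+O(\delta)+o_P(1)$. After normalization, $V$ gives a point of $\mathcal R_n$ within $O(\delta)+o_P(1)$ of the profile's summary. Apply this to a finite net of summaries and let $\delta\to0$. Together with Step 2, this proves Hausdorff convergence.

*Step 4: the minimizers.* If $\gamma<\pi_L$, the usual limits of extreme Wishart eigenvalues keep the spectra of $S_1,\dots,S_L$ and $S$ in a compact subset of $(0,\infty)$. Thus $J$ is uniformly continuous near $\mathcal R$, and the remaining assertions follow. ∎

### C: Proofs of the remaining results in Section 3

Until the proof of Proposition 5, constants do not depend on $B$ or $\epsilon$. Write

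$$\pi=\pi_L<1,\qquad s=\sqrt{\pi(1-\pi)},\qquad t=\epsilon/(2s),\qquad \mu_k=\int\lambda^{-k}dF .$$

The support of $F$ lies in a fixed interval $[c,C]$. Evaluating (3) and its derivative at zero gives

$$\mu_1=\frac{h_1}{1-\gamma},\qquad \frac{\mu_2}{\mu_1^2}=\frac{h_2}{h_1^2}+\frac{\gamma}{1-\gamma}. \tag{C.1}$$

Every point of $\mathcal R$ satisfies

$$\begin{gathered}cI\preceq M_l\preceq CI\quad(1\le l<L),\qquad M_L\preceq CI,\\ M_-\succeq c(I-[\rho]),\qquad M_-\succeq(\|B\|+C)^{-1}I.\end{gathered} \tag{C.2}$$

The first line follows from Theorem 2, (C4) and the Wishart eigenvalue limits. The second follows from (4) and from $\|S\|\le\|W\|^2+\|Y_0\|^2$.

**The constraint near the boundary** For a profile, let $z$ be $a$ stacked on $b$, with mean $\bar z$. For $0\le l<L$, put $v_l=\{\pi_l/(1-\pi)\}^{1/2}$. Define

$$w=\sum_{0\le l<L}v_ly_l,\qquad U=\sum_{l=0}^L[x_l],\qquad \Delta_1=\sum_{0\le l<L}[y_l-v_lw],\qquad \Delta_2=\int[z-\bar z]\,dF .$$

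By (5), $[w]=\Psi-U-\Delta_1-[y_L]$ and $\gamma[\bar a]\preceq U$. Expanding (6) shows that it is equivalent to

$$2s\operatorname{sym}(w^Ty_L)+(2\pi-1)[y_L]\succeq\epsilon\Psi+(1-\pi)(U+\Delta_1)+\gamma\Delta_2. \tag{C.3}$$

At a unit vector $v$, the left side is at most $C\|y_Lv\|$. We also have $[\rho]\preceq C(M_L+U)$ and $I\preceq[\rho]+C\Psi$. Hence

$$(v^TM_Lv)^{1/2}\ge c\{\epsilon+v^T([\rho]+U+\Delta_1+\Delta_2)v\}. \tag{C.4}$$

For comparison, let $\phi=\arcsin\sqrt\pi-\arcsin\sqrt\gamma$, so that $\sin\phi=t\{1+O(\epsilon)\}$. Set $\rho$, $a$ and all $x_l$ to zero, and take

$$b=\mu_1^{-1/2}I,\qquad y_L=\sin\phi\;b,\qquad y_l=v_l\cos\phi\;b\quad(l<L).$$

This is a profile, and its value of $J$ is

$$J_0=u\Big\{2f_L\log t+\sum_{1\le l<L}f_l\log v_l^2+\log\frac{\mu_2}{\mu_1^2}\Big\}+O(\epsilon). \tag{C.5}$$

LEMMA C: *Fix $K_0>0$, and allow constants to depend on it. For small enough $\epsilon$, every profile with $\det M_L\le K_0\epsilon^{2u}$ satisfies $J\ge J_0-O(\sqrt\epsilon)$. If also $J\le J_0+\sqrt\epsilon$, then*

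$$M_L=t^2\mu_1^{-1}\{I+O(\sqrt\epsilon)\},\qquad M_l=v_l^2\mu_1^{-1}I+O(\sqrt\epsilon)\quad(1\le l<L),$$

*and some profile has value at most $J-\|\rho\|_F^2$.*

**Proof** By (C.4), $M_L\succeq c\epsilon^2I$. The determinant bound then gives $M_L\preceq C\epsilon^2I$. Using (C.4) again, $[\rho]$, $U$, $\Delta_1$ and $\Delta_2$ are all $O(\epsilon)$. So is $\int[a]\,dF$, which is at most $U/\gamma+\Delta_2$.

It follows from (4) that, up to $O(\sqrt\epsilon)$,

$$[w]=\mu_1^{-1}I,\qquad M_l=v_l^2\mu_1^{-1}I\quad(1\le l<L),\qquad M_-=(\mu_2/\mu_1)I .$$

Put $e=y_L-tw$. Since $[y_L]=[e]+2t\operatorname{sym}(w^Ty_L)-t^2[w]$, inequality (C.3) gives

$$M_L\succeq[y_L]\succeq t^2[w]+[e]+c\epsilon U-C\epsilon^3I .$$

This proves $J\ge J_0-O(\sqrt\epsilon)$.

Now suppose $J\le J_0+\sqrt\epsilon$. Then $\det M_L\le\det(t^2[w])\{1+O(\sqrt\epsilon)\}$, so the last display forces

$$M_L=t^2[w]+O(\epsilon^{5/2}),\qquad e=O(\epsilon^{5/4}),\qquad \tau:=\operatorname{tr}U=O(\epsilon^{3/2}).$$

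It remains to construct a better profile. Set $\rho'$, $a'$ and all $x_l'$ to zero, and put $b'=z$. This leaves $\Psi$ and $\Delta_2$ unchanged. Define

$$D=\frac{1-\pi}{2s}U-\sqrt\epsilon\,\tau I,\qquad y_L'=y_L-w[w]^{-1}D,$$

$$w'=w[w]^{-1/2}\big([w]+U+[y_L]-[y_L']\big)^{1/2},\qquad y_l'=y_l+v_l(w'-w)\quad(l<L).$$

Then $\Delta_1$ is unchanged and (5) holds. Also $[y_L']-[y_L]=O(\epsilon\tau)$ and $w'-w=O(\tau)$. The left side of (C.3) changes by $-2sD+O(\epsilon\tau)$, and its right side changes by $-(1-\pi)U$. So (6) holds for small $\epsilon$.

We now compare values of $J$. Because $y_L=t\{w+O(\epsilon^{1/4})\}$, Taylor expansion gives

$$\log\det[y_L']-\log\det[y_L]=-\frac2t\big\{\operatorname{tr}([w]^{-1}D)+O(\epsilon^{1/4}\tau)\big\}\le-\frac{c\tau}{\epsilon}.$$

With $g=\Xi_L^{1/2}\rho+x_L$, concavity of the log determinant gives

$$\log\det M_L-\log\det[y_L]\ge\operatorname{tr}(M_L^{-1}[g])\ge c\|g\|_F^2/\epsilon^2 .$$

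Furthermore, $M_l'\preceq M_l+C\tau I$ for $1\le l<L$, and $M_-'\preceq M_-$. To restore (4), multiply all components on the right by $(I-[\rho])^{-1/2}$. This adds at most $C\|\rho\|_F^2$ to the criterion. The total change is at most

$$-c\tau/\epsilon-c\|g\|_F^2/\epsilon^2+C\tau+C\|\rho\|_F^2 .$$

Since $\|\rho\|_F^2\le C(\tau+\|g\|_F^2)$, this is at most $-\|\rho\|_F^2$ for small $\epsilon$. ∎

We use the lemma as follows. Suppose that all profiles with value sufficiently close to $\min_{\mathcal R}J$ satisfy its determinant bound. Since $\min_{\mathcal R}J\le J_0$, those close enough satisfy $\|\rho\|_F^2\le J-\min_{\mathcal R}J$. By continuity, every minimizer in $\mathcal R$ then has $\rho=0$ and satisfies the stated expansions.

**Proof of Theorem 3** Let $\rho_1^2,\dots,\rho_u^2$ be the eigenvalues of $[\rho]$. By (C.4) and the Courant–Fischer theorem,

$$\log\det M_L\ge2\sum_j\log(\epsilon+\rho_j^2)-C. \tag{C.6}$$

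*(i)* By (C.2) and (C.6),

$$J\ge\sum_{j=1}^u\Big\{2f_L\log(\epsilon+\rho_j^2)+\log\Big(1-\rho_j^2+\frac1{1+\|B\|}\Big)\Big\}-C .$$

A summand with $\rho_j^2\le1/2$ is at least $2f_L\log\epsilon-C$. A summand with $\rho_j^2>1/2$ is at least $2f_L\log\epsilon+\log(1/c_0)-C$. Also $J_0\le2uf_L\log\epsilon+C$.

Hence, for small $c_0$, every profile with $J\le J_0+1$ has $[\rho]\preceq I/2$. Then $M_-\succeq cI$, and so $\det M_L\le K_0\epsilon^{2u}$ with $K_0$ independent of $c_0$. Decreasing $c_0$ forces $\epsilon$ to be small enough for Lemma C. That lemma, (C.1) and Theorem 2 prove (i).

*(ii)* The following bounds hold with probability tending to one. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $S$. By interlacing, $\nu_d\ge\lambda_{\min}(W^TW)\ge\lambda_{\min}(B)$. Using the leading $d$ eigenvectors in (2) gives

$$J_n(\hat\Gamma)\le C-\sum_{j\le d}\log\nu_j. \tag{C.7}$$

Suppose that exactly $k$ eigenvalues of $[\Gamma^T\hat\Gamma]$ are at most $1/2$, and put $\hat M=\hat\Gamma^TS^{-1}\hat\Gamma$. By (B.1), $\hat M\succeq c[\Gamma_0^T\hat\Gamma]$, so its $k$ largest eigenvalues are bounded below. Its $j$th smallest eigenvalue is at least $1/\nu_j$. With (C.6) and Theorem 2, this gives

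$$J_n(\hat\Gamma)\ge2kf_L\log\epsilon-\sum_{j\le d-k}\log\nu_j-C .$$

Comparison with (C.7) yields $k\log(\nu_d\epsilon^{2f_L})\le C$. If the constant in the hypothesis is large enough, then $k=0$.

All residual terms of (2) are now bounded. By (C.7) and interlacing,

$$\|\hat M\|\prod_{j<d}\nu_j^{-1}\le\det\hat M\le C\prod_{j\le d}\nu_j^{-1}. \tag{C.8}$$

Hence $c\|\Gamma_0^T\hat\Gamma\|^2\le\|\hat M\|\le C/\nu_d$.

*(iii)* Here $o(1)$ refers to $\epsilon\to0$, uniformly in $B$. Put $J_1=\sum_lf_l\log(\pi_l\Omega_{(l)})$. By (C.1) and (C.5), $J_0=J_1-\log B_c+o(1)$. Consider a profile with $J\le J_0+1$.

If $\rho^2\le1/2$, then $M_-\ge c$. The determinant bound of Lemma C holds, and $J\ge J_0-o(1)$.

If $\rho^2>1/2$, then $M_L\ge c$ by (C.4), so $M_-\le C/B_c$. By (C.2), $1-\rho^2=o(1)$. Conditions (4) and (5) then give $M_l=\pi_l\Omega_{(l)}+o(1)$ for $l\ge1$. Therefore

$$J\ge J_1-\log(B+C)-o(1).$$

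Suppose $B\le(1-\delta)B_c$. For small $\epsilon$, the last bound exceeds $J_0+\delta/2$. All nearly optimal profiles thus have $\rho^2\le1/2$, and Lemma C gives $\rho=0$ at every minimizer.

Suppose $B\ge(1+\delta)B_c$. The leading eigenvector of $S$ and Theorem 2 show that $\mathcal R$ contains a point with $M_-\le1/B$. At this point $1-\rho^2\le C/B$, so

$$\min_{\mathcal R}J\le J_1-\log B+o(1)\le J_0-\delta/2 .$$

Every minimizer therefore has $\rho^2\ge1/2$. It follows in turn that $M_L\ge c$, that $M_-\le C/B$, and that $1-\rho^2\le C/B$. Theorem 2 completes the proof. ∎

**Proof of Corollary 4** Let $\mathbf M$ be the stacked matrices $n^{-1/2}\mathbb X_{(l)}\eta_{(l)}^T$. The loss equals

$$\|P_0\mathbf Y\hat\Gamma\hat\Gamma^T-\mathbf M\Gamma^T\|_F^2\ge\|\mathbf M\|_F^2-2u\,\|\mathbf M\|\,\|\mathbf Y\|\,\|\Gamma^T\hat\Gamma\|=\operatorname{tr}B-o_P(1).$$

For the separate fit, the spectrum of $S_1$ lies in $[c,C]$ with probability tending to one, because $\pi_1>\pi_L>\gamma$. Hence (C.7) and (C.8) hold with $S$ replaced by the contribution of group 1 to $S$. The $d$th eigenvalue of that matrix is at least $\lambda_{\min}(B_1)$ with probability tending to one. The bound follows as in part (ii) of Theorem 3. ∎

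**Proof of Proposition 5** The least squares residuals in group $l$ have mean zero and covariance matrix $(n/n_l)S_l$. Therefore $\mathcal V_{\rm std}=p\sum_{l\ge1}(n/n_l)\operatorname{tr}S_l\ge cpr$ with probability tending to one.

Let $m^*$ be the largest number of times that one residual is drawn. Each count has exponential moment at most $e^{e-1}$, so $E^*m^*\le\log n+2$. Apart from its intercepts, the bootstrap response matrix has norm at most $\sqrt n\,\|\mathbf Y\|(1+2\sqrt{m^*})$.

The stacked envelope fit is obtained by projecting this matrix on both sides, and it has rank at most $u$. Hence $\mathcal V_{\rm env}\le9un\|\mathbf Y\|^2E^*m^*\le Cn\log n$ with probability tending to one. Since $pr$ is of order $n^2$, the result follows. ∎
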